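# Overbooking in Shared Schedulers: The Delay Cost of High Timing Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user of a shared scheduler can infer another user's job pattern from his own delays. Consider $M$ Poisson users with unit jobs and total load $1-\delta\ge 1/2$. Kadloor, Kiyavash and Venkitasubramaniam gave two policies that keep the attacker's estimation error above a fraction $1-c/T$ of its maximum, where $c$ is his time resolution. Their mean delays are at least $T/2$ and of order $M/\delta$, respectively. For $T\ge M/\delta$, we obtain the same guarantee, against all other users together, with mean delay
$$O\Big(\min\Big\{\frac{\ln T}{\delta^2},\ \frac{\sqrt{M\ln T}}{\delta},\ \frac M\delta\Big\}\Big).$$
The new policy also leaks at most $1/T$ nats per unit time. For equal rates and $T$ above a fixed power of $M/\delta$, this order of delay is optimal among non-preemptive policies with that leakage. In the same range, it is optimal within a factor $O(\ln(M/\delta))$ if only the estimation error is constrained and $c\le1/\delta$. For equal rates and $\ln(1/\delta)\ll\ln T\ll M\le\delta^{-2/3}$, the least delay at leakage $1/T$ is asymptotic to $\kappa\sqrt{M\ln T}/\delta$, where $\kappa=1.946\ldots$ comes from the first zero of the Airy function.

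## I. Introduction

When several users share a processor, the waiting times of each depend on the traffic of the others. A malicious user, Bob, can therefore submit jobs, record when they finish, and estimate when an innocent user, Alice, was active. The scheduling policy decides how much he learns. First-come-first-served (FCFS) has the least delay, but it can reveal Alice's job counts exactly. Time division (TDMA) reveals nothing, but it wastes capacity [1].

Kadloor, Kiyavash and Venkitasubramaniam [1] proposed two intermediate policies. *Accumulate and serve* holds jobs until the end of a period of length $T$. *Proportional TDMA* (p-TDMA) reserves slots in proportion to rates that it re-estimates once per period. Their main privacy theorems show that, under either policy, Bob's error in estimating counts over intervals of length $c$ is at least a fraction $1-c/T$ of its maximum. With $M$ users and load $1-\delta$, the first policy has mean delay at least $T/2$. The second has mean delay $1+(M-\frac12)/\delta$, because each user receives only his own share of the spare capacity.

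We show that users can pool the spare capacity and keep this privacy. The scheduler smooths each user's traffic separately and overbooks the server. Users then affect one another only on the rare occasions when their requests do not fit. Define
$$\Delta(T,M)=\min\Big\{\frac{\ln T}{\delta^2},\ \frac{\sqrt{M\ln T}}{\delta},\ \frac M\delta\Big\}.$$
The contributions, for loads of at least $1/2$, are as follows.

1. *A policy with the same privacy and less delay.* For arbitrary rates and $T\ge M/\delta$, it meets the guarantee of [1] with delay $O(\Delta(T,M))$. This improves on the better of the two earlier policies by a factor of order at least $\sqrt{M/\ln T}$, and is never worse in order.

2. *Lower bounds for all non-preemptive policies.* For equal rates and $T\ge(M/\delta)^C$, leaking at most $1/T$ nats per unit time to the other users forces delay $\Omega(\Delta(T,M))$. For the estimation error metric with $c\le 1/\delta$, we prove this bound up to a factor $\ln(M/\delta)$.

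3. *The exact constant in heavy traffic.* For equal rates and $\ln(1/\delta)\ll\ln T\ll M\le\delta^{-2/3}$, the upper and lower bounds for information leakage agree to within a factor $1+o(1)$.

## II. Related Works

The closest work is [1], from which we take the model, the estimation error metric, and the idea of bounding leakage through side information. Kadloor and Kiyavash [2] study the tradeoff further, in particular for work-conserving policies. Information measures of leakage were used for two users by Gong, Kiyavash and Venkitasubramaniam [3] and by Gong and Kiyavash [4]. Beams, Kannan and Angel [5] isolate those clients who ask for privacy. We know of no earlier work that determines the joint dependence of delay on the number of users, the load and the leakage.

Several ingredients are borrowed. Protection against all other users together is the requirement of joint differential privacy, as used in [6]. Dummy requests and random selection appear in private resource allocators [7]. Bounding leakage by counting departures from a public schedule is the principle of predictive mitigation [8]. Overbooking by a Chernoff bound is the method of effective bandwidths [9].

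Trading queue length for a steadier service rate is studied in [10], [11]. Our single-queue bound is a verification argument of the kind used in drift control [12]. Its Airy solution is the classical ground state of a linear potential on a half-line.

Section III gives the model and Section IV the lower bounds. Section V describes the policy and its privacy, and Section VI gives its delay. The proofs are in the appendices.

## III. System Model and Definitions

There are $M\ge2$ users. User $i$ issues unit jobs as a Poisson process $A_i$ of rate $\lambda_i$, independently of the others. Put $\lambda=\sum_i\lambda_i$ and $\delta=1-\lambda$, and assume $1/2\le\lambda<1$.

The server has unit speed and starts empty. A policy is causal, and it may idle and use private randomness. Service of a unit job is *non-preemptive*, and the job departs when its service ends. A user therefore knows exactly when he was in service.

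If $Q(s)$ is the number of jobs present at time $s$, the mean delay, in the form given by Little's law, is
$$\mathcal D=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\mathbf E\,Q(s)\,ds .$$
As in [1], delay is evaluated when all users are innocent. FCFS minimizes $Q$ on every sample path, so every policy has $\mathcal D\ge1+\lambda/(2\delta)\ge1/(2\delta)$.

### A. Two privacy metrics

Let Alice be user $i$, and let Bob control all the other accounts. He knows the policy and the rates, and he chooses the times and sizes of his jobs adaptively. Let $Y$ be everything he ever observes. Let $X_k$ be the number of Alice's jobs in $((k-1)c,kc]$. Define
$$\mathcal E_i^c=\liminf_{N\to\infty}\ \inf_{\text{attacks}}\frac1N\sum_{k=1}^N\mathbf E\big(X_k-\mathbf E[X_k|Y]\big)^2,\qquad
\mathcal I_i=\limsup_{t\to\infty}\ \sup_{\text{attacks}}\frac{I(A_i[0,t];Y)}t .$$
For $M=2$, the first is the metric of [1], without the limit on Bob's rate. Its largest possible value is $\lambda_ic$. For $T\ge2$, call a policy

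- *E-private at level $T$* if $\mathcal E_i^c\ge\lambda_ic\,(1-c/T)$ for all $i$;
- *I-private at level $T$* if $\mathcal I_i\le1/T$ for all $i$.

### B. Notation

Implied constants are absolute unless stated otherwise. Let $-a=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put
$$\kappa=(2a/3)^{3/2}=1.946\ldots,\qquad g(u)=\frac{\mathrm{Ai}'(u-a)}{\mathrm{Ai}(u-a)}\quad(u>0).$$
The exact asymptotics concern sequences of systems with equal rates and
$$\ln(1/\delta)=o(\ln T),\qquad \ln T=o(M),\qquad M\le\delta^{-2/3}.\tag{1}$$
Along such a sequence, $T\to\infty$, $M\to\infty$ and $\delta\to0$.

## IV. The Delay That Privacy Requires

The following bounds apply even to policies that know the rates.

**Theorem IV.1.** *There is an absolute constant $C$ such that the following hold for equal rates $\lambda_i=\lambda/M$ and $T\ge(M/\delta)^C$.*

*(a) Every policy that is I-private at level $T$ has $\mathcal D\ge\Delta(T,M)/C$.*

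*(b) Along (1), every such policy has $\mathcal D\ge(\kappa-o(1))\sqrt{M\ln T}/\delta$.*

*(c) Every policy that is E-private at level $T$ for some $c\le1/\delta$ has*
$$\mathcal D\ge\frac1C\,\Delta\Big(T,\frac M{\ln(M/\delta)}\Big)\ge\frac{\Delta(T,M)}{C\ln(M/\delta)} .$$

*Proof.* See Appendix B. ∎

Two remarks on the proof:

- Bob only has to run his accounts with ordinary Poisson traffic. His rate is then below the limit $1-\lambda_i$ imposed in [1], and the attack cannot be detected.
- I-privacy forces each user's expected service rate to depend almost entirely on his own arrivals. These rates are thus nearly independent, yet their sum may almost never exceed one. Each must then fluctuate very little, and a queue with a nearly constant departure rate is long.

## V. A Provably Secure Overbooking Policy

### A. The smooth and overbook policy

The parameters are $T$ and an integer $P\ge\max\{M,\ln T,P_0\}$, where $P_0$ is a large absolute constant. Put
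$$\nu=P^{-2},\qquad B=\lceil T\rceil P^{30},\qquad L=\lceil\ln(BP^{10})\rceil .$$
Thus $L=\ln T+O(\ln P)=O(P)$. A job of non-unit size is padded to an integer size and split into unit jobs.

**Admission.** The scheduler secretly adds a Poisson stream of dummy jobs, of rate $\nu$, to each user's stream. From then on it treats dummies as real jobs. A job arriving in $(k-1,k]$ is *admitted* at an independent uniform time in $(k,k+1]$. Innocent users' admitted streams are again Poisson.

**Epochs and frames.** Time is divided into epochs of $B$ unit slots. At the start of an epoch, set
$$\hat\lambda_i=\nu+N_i/B,\qquad\hat\delta=1-\sum_i\hat\lambda_i,$$
where $N_i$ counts user $i$'s admissions in the previous epoch (zero initially). The epoch is divided into frames of $F$ slots, with $F$ given below and the last frame cut short. The first slot of each frame is a *backup slot*, and these go to the users in cyclic order. The other slots are *regular*. If $\hat\delta<1/P$, take $F=P$ and start no run in this epoch.

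**Runs.** Otherwise a *run* starts with the epoch and handles the jobs admitted while it lasts. Each user has a *smoother* $W_i$, initially zero. It rises by one at each of his admissions and drains at rate $r_i(W_i)$. Let $\Phi_i$ be the total amount drained, and $x_i$ the amount drained in the current frame. At the end of the frame, these determine requests for the regular slots of the next frame.

If the requests do not fit, there is an *overflow*. The run ends and a new one starts at once, unless this is the epoch's $L$th overflow. The end of the epoch also ends the run.

**Backup.** Jobs left unserved by a run, or admitted when no run is active, are *set aside*. At the end of the epoch they join their owner's backup queue, which is served only in his backup slots.

There are two versions of the policy. In the drain rules, $\mu$ stands for $\hat\lambda_i$.

**Shuffle version.** Take
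$$F=\Big\lceil\min\Big\{\frac{7L}{\hat\delta^2},\frac{\sqrt{7ML}}{\hat\delta},\frac{3M}{\hat\delta}\Big\}\Big\rceil,\qquad h=\frac1F,\qquad r(w)=(\mu+h)\frac w{w+1}.\tag{2}$$
Draw a secret uniform $U_i\in[0,1)$ for each user and run. The request $d_i$ is the increase of $\lfloor\Phi_i+U_i\rfloor$ over the frame. There is an overflow if $\sum_id_i\ge F$. Otherwise the $d_i$ oldest unserved jobs of each user in the run receive distinct regular slots, uniformly at random.

**Lottery version.** Fix $\eta\in(0,1)$ and take
$$F=\Big\lceil\frac{L^{1/4}}{\hat\delta}\Big\rceil,\qquad h=\frac{(1-\eta)\hat\delta}{\sqrt{2aML/3}},\qquad r(w)=\mu-h\,g\Big(u_0+\frac{hw}\mu\Big),\tag{3}$$
where $g(u_0)=\mu/h$, so that $r(0)=0$. User $i$ owns $b_i=(\lfloor\hat\lambda_iF\rfloor-1)_+$ regular slots at publicly known positions. This leaves $n=F-1-\sum_ib_i$ lottery slots, for which he requests
$$y_i=(x_i-b_i)_++1/M .$$
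There is an overflow if $\sum_iy_i>n$. Otherwise each lottery slot independently goes to user $i$ with probability $y_i/n$. A slot serves its owner's oldest waiting job in the run. It stays idle if there is no such job or no owner.

### B. Analysis

**Theorem V.1.** *Both versions are I-private at level $T$, and E-private at level $T$ for every $c>0$. This holds for all rates and needs no limit on Bob's traffic.*

*Proof.* See Appendix C. ∎

As long as the requests fit, the distribution of Bob's slots does not depend on Alice's request. He can provoke overflows, but he sees at most $L$ of them in an epoch.

## VI. Delay Analysis

**Theorem VI.1.**

*(a) For arbitrary rates, if $P\ge M/\delta$, the shuffle version has $\mathcal D=O(\Delta(TP,M))$. In particular, if $T\ge M/\delta$, the choice $P=\max\{\lceil T\rceil,P_0\}$ gives $\mathcal D=O(\Delta(T,M))$.*

*(b) Along (1), the lottery version with $P=\lceil M/\delta\rceil$ and fixed $\eta$ has*
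$$\mathcal D\le\Big(\frac\kappa{1-\eta}+o(1)\Big)\frac{\sqrt{M\ln T}}\delta .$$

*Proof.* See Appendix D. ∎

Combining the three theorems, and letting $\eta\to0$, gives the tradeoff.

**Corollary VI.2.** *For equal rates, let $\mathcal D^*$ be the infimum of the delay over policies that are I-private at level $T$. Then $\mathcal D^*=\Theta(\Delta(T,M))$, uniformly over $M\ge2$, $\delta\le1/2$ and $T\ge(M/\delta)^C$. Along (1),*
$$\mathcal D^*\sim\Big(\frac{2a}3\Big)^{3/2}\frac{\sqrt{M\ln T}}{\delta}.$$

In the range of the corollary there are three regimes.

- If $M\le\ln T$, the least delay has order $M/\delta$, which is the order of p-TDMA.
- If $\ln T\le M\le\delta^{-2}\ln T$, it has order $\sqrt{M\ln T}/\delta$. The penalty relative to FCFS grows as the square root of the number of users.
- If $M\ge\delta^{-2}\ln T$, it has order $\delta^{-2}\ln T$ and no longer depends on $M$.

## VII. Concluding Remarks

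High timing privacy does not require dividing the spare capacity among the users. Overbooking pools it, and for equal rates and small information leakage no non-preemptive policy does better in order.

Some limitations remain. The lower bounds do not cover small $T$. For the estimation error metric, we do not know whether the logarithmic loss in Theorem IV.1(c) is necessary. Unlike the policies of [1], ours needs a crude bound $P\ge M/\delta$ for its stability guarantee, although it learns the rates itself and $P$ enters the delay bound only through its logarithm. Finally, the epochs are very long, and their length has not been optimized.

## Appendix A. A Single Fluid Queue

The Airy equation gives
$$g'(u)+g(u)^2=u-a.\tag{4}$$
The Hadamard product of $\mathrm{Ai}$ over its zeros $a_k\le-a$ gives $g'(u)=-\sum_k(u-a-a_k)^{-2}$. Hence $g$ is convex, it decreases from $+\infty$ to $-\infty$, and $g'(u)\to0$ as $u\to\infty$.

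Write $[y]$ for $y$ clipped to $[-K,K]$, and put
$$\varphi_K(y)=\max_{|z|\le K}(2zy-z^2)=2y[y]-[y]^2\le y^2 .$$

**Lemma A.1.** *For each $\eta\in(0,1)$ there is $K$ with the following property. Let $A$ be Poisson of rate $\mu$, and let $W(s)=W(0)+A(s)-\int_0^sr\ge0$ on $[0,H]$. Assume that $W(0)$ and $r$ are integrable, and that future increments of $A$ are independent of the past of $(W,r)$. If $h>0$ and $\sigma=\mu/h\ge K$, then*
$$\frac1H\int_0^H\mathbf E\Big[\frac W\sigma+\varphi_K\Big(\frac{r-\mu}h\Big)\Big]ds\ \ge\ a-\eta-\frac{2K(\mathbf EW(0)+\mathbf EW(H))}{hH}.$$

*Proof.* Let $\epsilon=\eta/4$. Choose $x_1>0$ with $|g'(x_1+\epsilon)|\le\epsilon$, and put $\psi(x)=g(\min\{x,x_1\}+\epsilon)$. Let $\psi'$ be its right derivative. By (4), $x-\psi^2-\psi'\ge a-2\epsilon$ for all $x\ge0$.

The function $\psi'$ is Lipschitz apart from one jump of size at most $\epsilon$. We can therefore choose $K\ge\sup|\psi|$ so that
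$$\psi(x+z)\le\psi(x)+z(\psi'(x)+2\epsilon)\qquad(0\le z\le1/K).$$

Let $f(0)=0$ and $f'(w)=-2\psi(w/\sigma)$. With $x=W/\sigma$ and $y=(r-\mu)/h$, the drift of $f(W)$ is
$$\mu\big(f(W+1)-f(W)\big)-rf'(W)\ \ge\ h\big(2y\psi(x)-\psi'(x)-2\epsilon\big).$$
Also $\varphi_K(y)\ge-2y\psi(x)-\psi(x)^2$. So $x+\varphi_K(y)+\text{drift}/h\ge a-4\epsilon$. Integrate, take expectations and use $|f(w)|\le2Kw$. ∎

Now feed a smoother with drain rule (2) or (3) by a Poisson stream of rate $\mu$, and put $\sigma=\mu/h$.

**Lemma A.2.** *The smoother has a stationary version $W$, with $\mathbf E\,r(W)=\mu$. It dominates, under a suitable coupling, the same smoother started empty and fed at any rate at most $\mu$. Moreover:*

*(a) $W/(1+\sigma)$ has an exponential tail, with absolute constants.*

*(b) Under (2), $\mathbf EW=3\sigma/2$ and $\operatorname{Var}r(W)\le\min\{h^2,\mu h\}$.*

*(c) Under (3), $(r(W)-\mu)_+/h$ has an exponential tail, uniformly for $\sigma\ge1$. As $\sigma\to\infty$, $\mathbf EW/\sigma\to2a/3$ and $\operatorname{Var}r(W)/h^2\to a/3$.*

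*Proof.* Both rules are increasing and Lipschitz, so the dynamics are monotone in the initial state and in the input. Both satisfy $r(w)\ge\mu+h/2$ for $w\ge w_0$, where $w_0=O(1+\sigma)$.

Thus a smoother started empty is at most $w_0$ plus the workload of an M/D/1 queue of speed $\mu+h/2$. With $\gamma=\min\{1,1/(2\sigma)\}$ we have $\mu(e^\gamma-1)\le\gamma(\mu+h/2)$. By the exponential martingale inequality, that workload exceeds $x$ with probability at most $e^{-\gamma x}$. Starting empty at time $-t$ and letting $t\to\infty$ gives the stationary version, the domination and (a).

Stationarity now gives
$$\mu\,\mathbf E[f(W+1)-f(W)]=\mathbf E[r(W)f'(W)]\tag{5}$$
for smooth $f$ whose derivative grows at most polynomially. Taking $f(w)=w$ gives $\mathbf Er=\mu$.

(b) Put $\rho=\mu+h$ and $u=1/(W+1)$, so that $r=\rho(1-u)$ and $\rho\,\mathbf Eu=h$. Taking $f(w)=w^2/2$ gives $\mu(\mathbf EW+\frac12)=\rho\,\mathbf EW-\mu$, which is the formula for the mean.

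Taking $f(w)=\ln(w+1)$ and using $\ln(1+u)\ge u-u^2/2$ gives $(\rho-\mu/2)\mathbf Eu^2\le h^2/\rho$. Hence $\operatorname{Var}r=\rho^2\mathbf Eu^2-h^2\le h^2$. Also $0\le r\le\rho$ gives $\operatorname{Var}r\le\mu h$.

(c) Put $u=u_0+W/\sigma$. The point $u_0$ lies to the left of the zero of $g$, so convexity gives $(-g(u))_+=O(W/\sigma)$. The tail bound follows from (a).

Take $f'(w)=g(u_0+w/\sigma)$. By convexity, $f(W+1)-f(W)\ge g(u)+g'(u)/(2\sigma)$. Then (5) gives $\mathbf E[g^2+g'/2]\le0$. By (4), the quantities $m=\mathbf EW/\sigma$ and $v=\mathbf Eg(u)^2=\operatorname{Var}r/h^2$ satisfy $m+v\le a$.

Apply Lemma A.1 with $th$ in place of $h$, and let $H\to\infty$. Every limit point of $(m,v)$ as $\sigma\to\infty$ satisfies $tm+v/t^2\ge a$ for all $t>0$. At such a point, $t=1$ is a minimizer with value $a$. So $m=2v$ and $m+v=a$. ∎

## Appendix B. Proof of Theorem IV.1

Assume $\mathcal D<\infty$, and let all accounts carry their nominal Poisson traffic. Let $Y_j$ consist of the arrivals and departures of all users other than $j$. It is the observation in a legitimate attack on user $j$.

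Let $V_i(u)$ be user $i$'s unfinished work. It falls at rate at most one, $\mathbf EV_i(u)\le u$, and its time average is bounded in expectation. Hence $\mathbf EV_i(u)=O(\sqrt u)$, with a constant depending on the policy.

### A. Reduction to independent fluid queues

Suppose the policy is I-private. Fix a window length $H$, and let $\tau$ be an independent uniform time in $[0,t]$. In this appendix, $o(1)$ refers to a growing horizon with all other parameters fixed.

Let $\mathcal A_i$ be user $i$'s arrivals in $(\tau,\tau+H]$, shifted to start at zero. These are independent Poisson processes, independent of $\tau$. Let $S_i(s)$ indicate that user $i$ is in service at time $\tau+s$. Put
$$r_i(s)=\mathbf E[S_i(s)|\mathcal A_i],\qquad W_i(s)=\mathbf E[V_i(\tau+s)|\mathcal A_i].$$
Then $W_i(s)=W_i(0)+\mathcal A_i(s)-\int_0^sr_i\ge0$. By causality, $r_i(s)$ depends only on $\mathcal A_i$ up to time $s$. These fluid queues are independent, and uniformly for $0\le s\le H$,
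$$\mathbf Er_i(s)=\lambda_i+o(1),\qquad\sum_i\mathbf EW_i(s)\le\lambda\mathcal D+o(1).\tag{6}$$

Arrivals in disjoint windows are independent, so their mutual informations with $Y_j$ sum to at most that of their union. Averaging over offsets gives, for large $t$,
$$I(\mathcal A_j;Y_j,\tau)\le\frac Ht\,I(A_j[0,t+H];Y_j)\le\frac{2H}T .$$
For $j\ne i$, both $S_i(s)$ and $(\mathcal A_k)_{k\ne j}$ are functions of $(Y_j,\tau)$. The chain rule therefore gives
$$I\big((\mathcal A_j)_{j\ne i};S_i(s)\,\big|\,\mathcal A_i\big)\le2MH/T .$$
Let $\tilde r_i(s)=\mathbf E[S_i(s)|\mathcal A_1,\dots,\mathcal A_M]$. Pinsker's inequality gives $\mathbf E(\tilde r_i-r_i)^2\le MH/T$. Since $\sum_i\tilde r_i\le1$, the excess $X(s)=(\sum_ir_i(s)-1)_+$ satisfies
$$X(s)\le M,\qquad\mathbf EX(s)^2\le M^3H/T.\tag{7}$$

### B. Parts (a) and (b)

**Lemma B.1.** *For each $\eta\in(0,1/10]$ there is $C_\eta$ with the following property. Suppose $T\ge(M/\delta)^{C_\eta}$, $m\le M$ is a positive integer, and*
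$$C_\eta\delta^2m\le\ell\le\min\{(1-3\eta)\ln T,\ m/C_\eta\}.$$
*Put $\beta=1$ if $m=M$, and $\beta=2$ otherwise. Then every policy that is I-private at level $T$ has*
$$\mathcal D\ge\frac{2a/3-\eta}{(\beta+\eta)(1+2\eta)}\cdot\frac{\sqrt{2am\ell/3}}\delta .$$

*Proof.* Take $K$ from Lemma A.1, and set
$$H=M/\delta^2,\qquad v=ma/3,\qquad h=(1+2\eta)\delta/\sqrt{2\ell v}.$$
Split the users into $m$ groups with total rates $\mu_j\ge\lambda/(\beta m)$, and add the fluid queues within each group. For large $C_\eta$, the condition $\ell\ge C_\eta\delta^2m$ gives $\mu_j/h\ge K$.

Fix $s$, and write the service rate of group $j$ as $\mu_j+hy_j$. The $y_j$ are independent, with means $o(1)$. Put
$$V=\sum_j\mathbf E\big([y_j]^2\big),\qquad V'=\max\{V,v/4\},\qquad\theta=\sqrt{2\ell/V'},$$
$$\Lambda=\prod_j(1+z_j),\qquad z_j=\theta\big([y_j]-\mathbf E([y_j])\big).$$
Since $\theta^2=O(\ell/m)$, we have $|z_j|\le\eta/2$ for large $C_\eta$. So $\Lambda$ is a probability density.

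Let $p=1+\eta$ and $q=p/(p-1)$. For $|z|\le\eta/2$,
$$(1+z)^p\le1+pz+\tfrac12p(p-1)(1+\eta)z^2 .$$
It follows that $\|\Lambda\|_p\le e^{(1+\eta)^2\ell/q}\le T^{(1-\eta)/q}$. By (7), $\|X(s)\|_q\le M(MH/T)^{1/q}$. For large $C_\eta$, Hölder's inequality gives
$$\mathbf E[\Lambda X(s)]\le M\,(MH\,T^{-\eta})^{1/q}\le\eta\delta .$$
Thus $\mathbf E[\Lambda\sum_ir_i]\le1+\eta\delta$. By independence and (6), the left side equals $\lambda+\theta h\sum_j\mathbf E(y_j[y_j])+o(1)$. For large $t$, therefore,
$$\sum_j\mathbf E(y_j[y_j])\le\frac{(1+2\eta)\delta}{\theta h}=\sqrt{vV'} .$$
Whether $V'=V$ or $V'=v/4$, this implies
$$\sum_j\mathbf E\varphi_K(y_j)\le2\sqrt{vV'}-V\le v .$$

This holds for every $s\le H$. Sum Lemma A.1 over the groups, use (6), and let $t\to\infty$:
$$\beta mh\mathcal D+\frac{4K\mathcal D}{hH}\ \ge\ m(a-\eta)-v=m\Big(\frac{2a}3-\eta\Big).$$
Finally, $mh^2H\ge M/(2\ell)\ge C_\eta/2$. So the second term on the left is at most $\eta mh\mathcal D$ for large $C_\eta$. ∎

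For part (b), take $m=M$ and $\ell=(1-3\eta)\ln T$. The hypotheses eventually hold along (1). Then let $\eta\to0$.

For part (a), fix $\eta=1/10$ and write $C_1=C_\eta$, which we may take to be at least one. First suppose $\delta\le1/C_1$. Take
$$m=\min\Big\{M,\Big\lfloor\frac{\ln T}{2C_1\delta^2}\Big\rfloor\Big\},\qquad\ell=\min\Big\{\frac{\ln T}2,\frac m{C_1}\Big\}.$$
The hypotheses of Lemma B.1 hold, and $\sqrt{m\ell}/\delta=\Omega(\Delta(T,M))$.

Now suppose $\delta>1/C_1$. It suffices to prove $\mathcal D\ge H/2$ for $H=\min\{M/8,(\ln T)/200\}$. Let $\pi\le\lambda H/M\le1/8$ be the probability that a given user has an arrival in the window. Put $\Lambda_i=8$ if user $i$ has one, and $\Lambda_i=(1-8\pi)/(1-\pi)$ otherwise. Then $\Lambda=\prod_i\Lambda_i$ is a density, and $\mathbf E\Lambda^2\le e^{64H}\le T^{1/3}$.

The integral $\int_0^Hr_i$ is nonnegative and at least $\mathcal A_i(H)-W_i(H)$. By (6), (7) and the Cauchy–Schwarz inequality,
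$$8\lambda(H-\mathcal D)-o(1)\le\mathbf E\Big[\Lambda\sum_i\int_0^Hr_i\Big]\le H+HT^{1/6}\sqrt{M^3H/T}\le2H .$$
Since $\lambda\ge1/2$, this gives $\mathcal D\ge H/2$.

### C. Part (c)

E-privacy controls only conditional means, so we use a weight that is linear in each user's count. Put $G=\ln(M/\delta)$ and $\ell=\min\{\ln T,M/G\}/C_2$, with $C_2$ a large constant. It suffices to prove
$$\mathcal D=\Omega\big(\min\{\ell/\delta^2,\ \sqrt{M\ell/G}/\delta\}\big).\tag{8}$$
Since $\mathcal D\ge1/(2\delta)\ge c/2$, we may assume $\ell/\delta^2\ge c$. Choose a multiple $H$ of $c$ in $[\ell/(2\delta^2),\ell/\delta^2]$.

Let $\tau$ be uniform on $\{0,c,\dots,(N-1)c\}$, with $N\to\infty$. Suppose that in $(\tau,\tau+H]$ user $i$ issues $\mu+\xi_i$ jobs, where $\mu=\lambda H/M$, and receives $\Gamma_i$ units of service. Then $\sum_i\Gamma_i\le H$ and $\sum_i\mathbf E\Gamma_i=\lambda H+o(1)$.

By E-privacy, the average over $k$ of $\operatorname{Var}\mathbf E[X_k|Y_j]$ is at most $\lambda_jc^2/T+o(1)$. The triangle inequality over the $H/c$ clock periods gives, for large $N$,
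$$\big\|\mathbf E[\xi_j|Y_j,\tau]\big\|_2\le H/\sqrt T.\tag{9}$$

Let $\theta=16\delta$ and $\Lambda=\prod_j(1+\theta\xi_j)$. This weight may be negative. Expand
$$\Gamma_i\Lambda=\Gamma_i(1+\theta\xi_i)+\sum_{j\ne i}\theta\xi_j\,\Gamma_i(1+\theta\xi_i)\prod_{k<j,\,k\ne i}(1+\theta\xi_k).$$
The factor multiplying $\theta\xi_j$ is a function of $(Y_j,\tau)$. Its $L^2$ norm is at most $He^{\theta^2H/2}\le HT^{1/4}$. By (9), these terms, summed over $i$ and $j$, have expectation at most $M^2\theta H^2T^{-1/4}\le\delta H/2$ in absolute value.

The Poisson lower tail gives
$$\mathbf E(1+\theta\xi_j)_-\le\theta\mu\,e^{-1/(2\theta^2\mu)}\le\theta\mu\,e^{-C_2G/512}.$$
For large $C_2$, it follows that $\mathbf E|\Lambda|\le1+\delta/2$, and so $\sum_i\mathbf E[\Gamma_i\Lambda]\le H(1+\delta/2)$. Combining these estimates,
$$\sum_i\mathbf E[\Gamma_i\xi_i]\le2\delta H/\theta+o(1)=H/8+o(1).\tag{10}$$

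We now bound the same sum from below. Since $\mu\le\delta^{-2}$, the Poisson upper tail gives a number $k\ge1$ with $k=O(1+\sqrt{\mu G})$ and $\mathbf E(\xi_i+1-k)_+\le1/2$. Put $\xi_i'=\min\{\xi_i,k\}$. Then $\mathbf E\xi'_i\ge-1/2$, and
$$\mathbf E[(\mu+\xi_i)\xi_i']=\mu-\mu\,\mathbf E(\xi_i+1-k)_+\ge\mu/2 .$$
We have $0\le\Gamma_i=\mu+\xi_i+V_i(\tau)-V_i(\tau+H)$, and $V_i(\tau)$ is independent of $\xi_i$. Hence
$$\mathbf E[\Gamma_i\xi_i]\ge\mathbf E[\Gamma_i\xi_i']\ge\mu/2-k\,\mathbf E[V_i(\tau)+V_i(\tau+H)].$$
Total work falls at rate at most one, so its average at clock ticks is at most $\mathcal D+c+o(1)\le3\mathcal D+o(1)$. Summing over $i$ and comparing with (10) gives $H/4-6k\mathcal D\le H/8$. Thus $\mathcal D\ge H/(48k)$, which implies (8). ∎

## Appendix C. Proof of Theorem V.1

Let Alice be user $i$. For epoch $j$, let $\Xi_j$ consist of her number of admissions and the list of overflow times. The count has mean at most $2B$, and the list has at most $L$ entries from $\{1,\dots,B\}$. Under every attack, $\Xi_j$ therefore has entropy $O(L\ln B)=O(P^2)$.

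We may realize the random slot assignments as follows without changing their law. In the shuffle version, draw a uniform ordering of each frame's regular slots, and place Bob's jobs first and Alice's next. In the lottery version, draw a uniform point of $[0,1]$ for each lottery slot, and lay out intervals of lengths $y_j/n$ with Alice's last.

Let $\omega$ comprise these orderings and points, Bob's own randomness, and all the scheduler's randomness for Bob's accounts. It is independent of Alice's admissions. By induction over time, $Y$ is a function of $\omega$ and $(\Xi_j)_{j\ge1}$. Indeed, Alice affects Bob's slots only through the rate estimates and the overflows.

Runs do not cross epoch boundaries. So, given $\omega$ and $\Xi_1,\dots,\Xi_j$, the later $\Xi$'s are independent of Alice's admissions in the first $j$ epochs. The information that $Y$ carries about those admissions is thus at most the entropy of $(\Xi_1,\dots,\Xi_j)$.

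Let $J_k$ count her real and dummy arrivals in $(k-1,k]$. It equals her number of admissions in $(k,k+1]$. We obtain
$$I(J_1,\dots,J_t;Y)\le(t/B+2)\,O(P^2).\tag{11}$$
Given $J_1,\dots,J_t$, her real arrivals in $[0,t]$ are independent of $Y$. Hence $\mathcal I_i=O(P^2/B)$, which is at most $1/T$.

For the estimation error, note that the $J_k$ are independent Poisson variables with mean $\mu=\lambda_i+\nu\le2$. So $\sum_{k\le t}I(J_k;Y)$ also obeys the bound (11). Put $m_k=\mathbf E[J_k|Y]$. Truncating $J_k$ at $P^2$ and applying Pinsker's inequality gives
$$\operatorname{Var}m_k\le P^4I(J_k;Y)+2\,\mathbf E(J_k-P^2)_+^2\le P^4I(J_k;Y)+O(1/B).$$
The long-run average of $\operatorname{Var}m_k$ is therefore $O(P^6/B)$, which is at most $\nu/T$.

Given the $J_k$, each counted job is real with probability $\lambda_i/\mu$ and has a uniform arrival time in its slot, independently of $Y$. Thus
$$\mathbf E[X_k|Y]=\frac{\lambda_i}\mu\int_{(k-1)c}^{kc}m_{\lceil s\rceil}\,ds .$$
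By the Cauchy–Schwarz inequality, the long-run average of its variance is at most $(\lambda_i/\mu)^2c^2\nu/T\le\lambda_ic^2/T$. All these bounds are uniform over attacks. Subtracting from $\operatorname{Var}X_k=\lambda_ic$ completes the proof. ∎

## Appendix D. Proof of Theorem VI.1

### A. Reduction to one run

Call an epoch's estimates *good* if $\lambda_i+\nu\le\hat\lambda_i\le\lambda_i+3\nu$ for all $i$. After the first two epochs, this fails with probability at most $2Me^{-\Omega(\nu^2B)}=O(B^{-3})$. Since $P\ge M/\delta$, good estimates give
$$1/P\le(1-3/P)\delta\le\hat\delta\le\delta .$$
The *content* of a run is its number of admitted, unserved jobs.

**Lemma D.1.** *Suppose that, given good estimates and its starting time, each run has these properties:*

1. *it overflows at any given frame with probability at most $e^{-L}$;*
2. *its content at any given integer time exceeds $P^6$ with probability at most $B^{-5}$;*
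3. *the expected time integral of its content is at most $BD_0$.*

*Then $\lambda\mathcal D\le D_0+O(1)$.*

*Proof.* Given the earlier runs, a run overflows with probability at most $Be^{-L}\le P^{-10}$. So $L$ overflows occur with probability at most $P^{-10L}\le B^{-3}$.

Call an epoch *abnormal* if its estimates are not good, if it has $L$ overflows, or if some content exceeds $P^6$ at an integer time. This has probability $O(B^{-3})$. The number $N$ of admissions in the epoch is Poisson with mean at most $B$. Splitting at $N=2B$ gives $\mathbf E[N^2;\text{abnormal}]=O(1)$. In a normal epoch, the number $Z$ of jobs set aside is $O(P^7)$. Hence $\mathbf EZ^2=O(P^{14})$.

Within the epoch, the first run contributes expected waiting at most $BD_0$ when the estimates are good. Any other waiting requires an overflow or bad estimates. Its expectation is at most
$$B\cdot O(P^7)\cdot P^{-10}+B\,\mathbf E[N;\text{abnormal}]=O(B).$$

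It remains to bound the waiting in the backup queues. Always $F=O(P^2)$. Split each backup queue by the parity of the epoch, giving alternate slots to the two parts. This can only increase the backlog. Each part gets a slot at least once every $s=O(P^3)$ time units.

The variable $Z$ depends only on its own epoch and on the previous epoch's admissions. So each part is dominated by a queue that receives i.i.d. batches of work $sZ$ every $2B$ time units. By Kingman's bound [13], the mean wait before a batch starts is at most
$$\frac{s^2\,\mathbf EZ^2}{2(2B-s\,\mathbf EZ)}=O(1).$$
The expected backup waiting per epoch, over all users, is then $O(Ms\,\mathbf EZ^2)=O(P^{18})=O(B)$.

Admission adds at most two time units per job, and the first two epochs do not affect the long-run average. Dividing by $B$ proves the lemma. ∎

From now on, condition on good estimates. By Lemma A.2, the smoothers of a run lie below independent stationary smoothers with input rates $\hat\lambda_i$. The amounts $x_i^*\ge x_i$ that these drain in a frame satisfy
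$$\mathbf Ex_i^*=\hat\lambda_iF,\qquad\operatorname{Var}x_i^*\le F^2\operatorname{Var}r_i,\tag{12}$$
where $r_i$ denotes the stationary drain rate.

In both parts of the theorem, $1/h=O(P)$. So each $W_i$ exceeds $P^3$ with probability $e^{-\Omega(P^2)}$, and the same holds for the number of admissions in two frames. Since $\ln B=O(P)$, such probabilities are small enough for property 2, even after a union bound over users.

### B. Mean delay of the shuffle version

Given the path of $\Phi_i$, the request $d_i$ has the law of $\lfloor x_i+U\rfloor$, with $U$ uniform on $[0,1)$. It is dominated by $d_i^*=\lfloor x_i^*+U\rfloor$. The $d_i^*$ are independent. By (12) and Lemma A.2(b),
$$\mathbf Ed_i^*=\hat\lambda_iF,\qquad d_i^*\le\hat\lambda_iF+2,\qquad\operatorname{Var}d_i^*\le2\min\{1,\hat\lambda_iF\}.$$

An overflow requires their sum to exceed its mean by at least $\hat\delta F$. This is impossible if $\hat\delta F>2M$. Otherwise, Bernstein's inequality and (2) bound its probability by
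$$\exp\Big(-\frac{\hat\delta^2F^2}{4\min\{M,F\}+4\hat\delta F/3}\Big)\le\exp\Big(-\frac{\hat\delta^2F^2}{7\min\{M,F\}}\Big)\le e^{-L}.$$

At any time, let $t'$ be the start of the preceding frame, or the start of the run if that is later. All jobs requested by $t'$ have been served. User $i$'s admitted but unrequested jobs at $t'$ number at most $W_i(t')+1$, and their mean number is $\mathbf EW_i(t')\le3\hat\lambda_iF/2$. The mean number of admissions since $t'$ is at most $2F$.

This proves property 2, and property 3 with $D_0=7F/2$. Since $L=O(\ln(TP))$ and $\lambda\ge1/2$, part (a) follows.

### C. Mean delay of the lottery version

Along (1), the choice $P=\lceil M/\delta\rceil$ is eventually admissible. Uniformly over good estimates,
$$L\sim\ln T,\qquad\hat\delta\sim\delta,\qquad\hat\delta F\sim L^{1/4},\qquad\hat\lambda_i/h\to\infty,\qquad1\le\hat\lambda_iF-b_i<2 .$$

*Overflow.* Put $z_i=\max\{x_i^*,b_i\}-\hat\lambda_iF$. An overflow implies $\sum_iz_i>\hat\delta F-2$. By (12) and Lemma A.2(c),
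$$\mathbf Ez_i^2\le\operatorname{Var}x_i^*\le(a/3+o(1))h^2F^2,\qquad\mathbf Ez_i=\mathbf E(b_i-x_i^*)_+\le\operatorname{Var}x_i^* .$$
In particular, $\sum_i\mathbf Ez_i=O(L^{-1/2})$.

By Jensen's inequality and Lemma A.2(c), $(z_i)_+/(hF)$ has a uniformly bounded exponential moment. The inequality $e^x\le1+x+x^2/2+x_+^3e^x$ then gives, as $\theta\downarrow0$,
$$\ln\mathbf E\,e^{\theta z_i/(hF)}\le\frac{\theta\,\mathbf Ez_i}{hF}+\Big(\frac a6+o(1)\Big)\theta^2 .$$
Take $\theta=3\hat\delta/(aMh)$, which tends to zero because $L=o(M)$. By the Chernoff bound, the overflow probability is eventually at most
$$\exp\Big(-(1-o(1))\frac{3\hat\delta^2}{2aMh^2}\Big)=\exp\Big(-\frac{(1-o(1))L}{(1-\eta)^2}\Big)\le e^{-L}.$$

*Lag of the lottery.* Let $\chi_i$ be the number of lottery slots won with the request $y_i$. It is binomial with mean $y_i$. Starting from zero, update a variable $R_i$ once per frame by
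$$R_i'=(R_i+y_i-1/M-\chi_i)_+ ,$$
with $y_i=\chi_i=0$ once the run has ended.

We claim that the number of user $i$'s jobs served by the end of a full frame of the run is at least $\Phi_i-R_i'$. Here $\Phi_i$ is evaluated at the start of that frame. If one of his slots in the frame stays idle, all jobs admitted before the frame have been served, and there are at least $\Phi_i$ of them. Otherwise $b_i+\chi_i$ jobs are served. The claim then follows by induction, because $x_i-b_i\le y_i-1/M$.

Given $R_i$ and $y_i$,
$$\mathbf E(R_i')^2\le R_i^2-2R_i/M+M^{-2}+y_i .$$
Also $\mathbf Ey_i\le\mathbf Ez_i+3=O(1)$. Summing over the frames of an epoch shows that the average of $\mathbf ER_i$ is $O(M)$.

For the tail, put $\gamma=2/(MF)$. Every accepted request has $y_i\le F$, so, conditionally on the past,
$$\mathbf E\,e^{\gamma(y_i-1/M-\chi_i)}\le e^{-\gamma/M+\gamma^2y_i/2}\le1 .$$
The variable $R_i$ is the maximum of at most $B$ sums of consecutive increments, and $MF=O(P^2)$. Hence $\Pr(R_i>P^4)\le Be^{-\Omega(P^2)}$.

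*Content.* With $t'$ as before, the content is at most $\sum_i(W_i(t')+R_i)$ plus the number of admissions since $t'$. This proves property 2. By Lemma A.2(c), property 3 holds with
$$D_0=\frac{2a/3+o(1)}h+O(M^2)+2F .$$
The first term is $(\kappa/(1-\eta)+o(1))\sqrt{ML}/\delta$. The other two are of smaller order, since $F=O(L^{1/4}/\delta)$ and, by (1), $M^2\le\sqrt M/\delta$. As $\lambda\to1$ and $L\sim\ln T$, Lemma D.1 gives part (b). ∎
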